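# Counterpossible Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic program has only one output, so to ask what would be true if it had another is to suppose a contradiction. Garrabrant et al. (2016) left open how a logically uncertain reasoner should answer such questions. We give an algorithm that answers them for any program, once the program has been compiled to carry a short random *name*.

The algorithm sees only a closed arithmetical description of a world. An unknown polynomial-time process, using $L$ hidden random bits, has embedded the program in that world, perhaps many times and in obfuscated form. We assume that the world depends only on the program's behavior. With high probability, the algorithm's sentences then have the truth values that the description would have had for a program that acts differently. We also show that:

1. names of about $\log_2 L$ bits are necessary and sufficient;
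2. every logical inductor thereby acquires coherent counterpossible beliefs that outpace deduction, which ordinary conditioning fails to supply;
3. an agent acting on these beliefs never explores, yet has no-regret guarantees in all efficiently generated fair decision problems. Whenever some efficient policy is best by a fixed margin, the agent almost surely makes only finitely many mistakes.

## 1 Introduction

A program is offered five dollars or ten, and takes the ten. Its reason ought to be that it would have been poorer had it taken the five. But Peano arithmetic proves that the program takes the ten. From the supposition that it takes the five, one can derive that it receives five dollars, and also that it receives a million.

There is an easy answer if the world is presented as a function $G$ of the agent's code: apply $G$ to a program that takes the five. An agent $e$ inside the world, however, has at best a description of the finished product $G(e)$, and this does not determine $G$. Let $G'$ copy $G$ on the input $e$. On any other input, let it build a world that runs the input and pays ten dollars for taking the ten and a million for taking the five. Both processes reward behavior alone, and they show $e$ the same world. No amount of thought will tell them apart. The usual remedy is to take the five now and then and see what happens.

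Our remedy changes the agent's source code and leaves its behavior alone. We insert a string, its *name*. A few names are reserved for *twins*, programs that ignore their input and return one fixed action. The agent receives a random unreserved name. The reserved names are selected so that no fast process can separate them from the others.

The trick above now fails. If $G'$ copies $G$ on a substantial share of the unreserved names, then it also copies $G$ on some twin that takes the five. If both processes reward behavior alone, they must then agree on what taking the five is worth. No twin ever has to be placed in the world.

We turn this observation into an algorithm that works for all such processes at once, even when they hide exponentially more information than the agent contains.

### 1.1 Desiderata for Counterpossible Reasoning

Desideratum 16 of Garrabrant et al. (2016) asks for reasonable answers to counterpossible questions. Their Section 7.4 singles out suppositions about an agent's own output as the case that matters for decision-making. For that case we ask for the following.

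**Desideratum 1 (Correctness).** When the world was built from the agent's code, the answers should agree with the result of building it from a program that acts as supposed. They should be computable without knowledge of the building process. *(Section 3.)*

**Desideratum 2 (Small Agents).** The agent should be allowed to be much smaller than its world. *(Section 3.3.)*

**Desideratum 3 (Non-Explosion).** The reasoner should believe the supposition, disbelieve its negation, and remain coherent. *(Section 4.2.)*

**Desideratum 4 (Induction).** Making the supposition should not erase unrelated beliefs, including those that have not yet been proved. *(Sections 4.1 and 4.2.)*

**Desideratum 5 (Invariance).** Obfuscated copies of the agent should be treated as copies. *(Section 4.2.)*

**Desideratum 6 (No Exploration).** An agent should be able to decide well without deliberately trying actions that it considers bad. *(Section 4.3.)*

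We meet all six, in the asymptotic senses defined below. The algorithms are computable but far too slow to use. We do not treat suppositions such as the falsity of Fermat's last theorem, so that part of the original desideratum remains open.

### 1.2 Related Work

Soares and Fallenstein (2015) pose the problem of constructing the environment in which a deterministic algorithm does something that it does not do. Functional decision theory (Yudkowsky and Soares 2017) takes a solution as an input. Our criterion follows the view that an agent which acted differently would have had different code; see Taylor (2020).

Proof-based agents block spurious arguments by acting against any proof of what they will do (Slepnev 2011). Fallenstein (2014) shows that such an agent, with a halting oracle, is optimal on a provably extensional problem once its proof system is strong enough for that problem. Fallenstein (2015) constructs problems that defeat any fixed agent, and Proposition 4.6 adapts that construction.

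Garrabrant (2017) explains why agents built on logical inductors are driven to explore. Asymptotic decision theory (Gallagher 2016) is the closest precedent for our setting. It models a problem as a function of the agent and uses a logical inductor to choose among candidate functions. Our contribution is to make the admissible candidates agree.

Oesterheld, Demski, and Conitzer (2023) obtain computable agents with reward guarantees by dispensing with counterfactuals. Their agents need only observe rewards, whereas ours reads a description of the world. However, their criterion requires infinitely many tests of a hypothesis that keeps promising too much, even if it recommends a bad action. We know of no earlier method that recovers counterfactuals from closed descriptions for all extensional processes.

The twins are a resource-bounded relative of the proof of Rice's theorem (1953). They also resemble sparse pseudorandom sets (Goldreich and Krawczyk 1992) and the hidden triggers of Sahai and Waters (2014). Our rule accepts a counterfactual when it instantiates a general law, in the spirit of Goodman (1947). Short names rely on matrix concentration (Ahlswede and Winter 2002; Tropp 2012).

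### 1.3 Overview

Section 2 fixes notation. Section 3 states the criterion and the main result. Section 4 gives the consequences for belief and decision. Section 5 constructs the algorithms, and Section 6 contains the remaining proofs. Section 7 discusses variations and open questions.

## 2 Notation

**Logic.** We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. Let $\Gamma$ be Peano arithmetic, with binary numerals. For a set $D$ of sentences, $\mathcal{PC}(D)$ is the set of truth assignments $W$ that respect the Boolean connectives and make $D$ true. Thus $\mathcal{PC}(\Gamma)$ consists of the completions of $\Gamma$, among them true arithmetic.

A *combination* is an expression $A=c+\sum_i c_i\phi_i$ with real coefficients. Its norm is $\|A\|_1=|c|+\sum_i|c_i|$. Truth assignments and prices extend to combinations linearly.

**Logical inductors.** We use the framework of Garrabrant et al. (2016). Fix a computable increasing sequence of finite sets $D_k$ with $\bigcap_k\mathcal{PC}(D_k)=\mathcal{PC}(\Gamma)$. A market computably assigns a rational price $\mathbb P_k(\phi)\in[0,1]$ to each sentence on each day $k$.

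A *feature of rank $k$* is an expression built from rationals and prices up to day $k$ using $+$, $\times$, $\max$, and $y\mapsto1/\max(1,y)$. Subexpressions may be shared. A polynomial-time trader specifies its day-$k$ purchases by such features, written in time polynomial in $k$. It *exploits* the market if the values of its day-$k$ holdings, over all $k$ and $W\in\mathcal{PC}(D_k)$, are bounded below and unbounded above.

Throughout, $\mathbb P$ is a *logical inductor*: a market that no polynomial-time trader exploits. Garrabrant et al. prove that these exist.

A sequence $(A_k)$ is *$\mathbb P$-generable* if its sentences, and rank-$k$ features giving its coefficients, can be written in time polynomial in $k$. We use Theorems 4.5.4 and 4.5.9 of Garrabrant et al. In both, $(A_k)$ is $\mathbb P$-generable with bounded norms.

**Fact A (Affine Provability Induction).** If $W(A_k)\le b$ for all $k$ and all $W\in\mathcal{PC}(\Gamma)$, then $\limsup_k\mathbb P_k(A_k)\le b$.

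**Fact B (Affine Recurring Unbiasedness).** Suppose each $A_k$ has the same value $v_k$ in every $W\in\mathcal{PC}(\Gamma)$. Let $w_k\in[0,1]$ be $\mathbb P$-generable with infinite sum. Then $0$ is a limit point of
$$\frac{\sum_{i\le k}w_i\,(\mathbb P_i(A_i)-v_i)}{\sum_{i\le k}w_i}.$$

We also use the following case of Tropp (2012, Theorem 1.3).

**Fact C (Matrix Hoeffding).** If $X_1,\dots,X_h$ are independent, mean-zero, symmetric $d\times d$ random matrices with $X_i^2\preceq I$, then
$$\Pr\Big[\big\|\tfrac1h\textstyle\sum_iX_i\big\|\ge\varepsilon\Big]\le 2d\,e^{-h\varepsilon^2/8}.$$

**Stages.** Problems are indexed by a *stage* $n$. At stage $n$ there are $K=K(n)\ge2$ actions and $L=L(n)\ge1$ hidden bits. A function of $n$ is *efficient* if it is computable in time polynomial in $n+L(n)$. We fix any efficient $K$ and $L$. An action may encode a whole table of responses to observations.

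**Programs.** A program is *proper* at stage $n$ if it halts on every input with output in $[K]$. An *$a$-program* outputs $a$ on every input, and $c_a$ is the obvious such program.

For a program $E$ with three inputs, $E[n,s]$ denotes the program $x\mapsto E(n,s,x)$. We use a standard encoding in which $E[n,s]$ can be assembled and parsed in polynomial time and, for fixed $E$, has length $|s|+O(\log n)$.

## 3 The Substitution Criterion

We state the criterion first and then define its terms.

> **Definition 3.1 (Substitution Criterion).** A supposition rule $\sigma$ for a named program $(e_{n,s})$ satisfies the *substitution criterion* if, for every extensional source $G$ and all sufficiently large $n$, every $W\in\mathcal{PC}(\Gamma)$ satisfies
> $$\Pr_{s,r}\Big[\,W\big(\sigma_n(s,G_n(e_{n,s},r),a)\big)=W\big(G_n(c_a,r)\big)\text{ for all }a\in[K]\,\Big]\ge1-n^{-2}.$$
> Here $s$ is a uniform live name and $r\in\{0,1\}^L$ is uniform and independent of $s$.

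### 3.1 Sources

**Definition 3.2 (Source).** A *situation* at stage $n$ is a list $x=(x_1,\dots,x_n)$ of sentences, and $W(x)$ is its list of truth values. A *source* $G$ maps a stage $n$, a program $e$, and a string $r\in\{0,1\}^L$ to a situation $G_n(e,r)$, in time polynomial in $n+|e|+L$.

For example, $x_i$ might say that a certain world-program, assembled from obfuscated copies of $e$, outputs at least $i/n$. The time bound applies to writing the sentences. The world may run for arbitrarily long, and the sentences need not be decidable. We identify a single sentence with the list that repeats it.

Using clocked machines, fix a computable enumeration $G^1,G^2,\dots$ of all sources. Malformed outputs are replaced by $\bot$.

**Definition 3.3 (Extensional Source).** A source is *extensional* if, for all $n,r,a,i$ and every $a$-program $e$,
$$\Gamma\vdash G_n(e,r)_i\leftrightarrow G_n(c_a,r)_i.$$

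No uniform proof is required, and the proofs may have any length. For sentences that report the outputs of halting computations, the condition just says that the truth values agree.

### 3.2 Named Programs

**Definition 3.4 (Named Program).** A *named program* consists of a template $E$, an efficient name length $m(n)$, and a computable sequence of nonempty sets $R_n\subseteq\{0,1\}^{m(n)}$ of *live names*. We require $e_{n,s}:=E[n,s]$ to be proper for every $s\in\{0,1\}^{m(n)}$.

The name is part of the code. Once it is drawn, the agent is deterministic and has no secrets from the source.

**Definition 3.5 (Supposition Rule).** A *supposition rule* assigns a situation $\sigma_n(s,x,a)$ to each live name $s$, situation $x$, and action $a$. We read its $i$th sentence as "if $e_{n,s}$ always output $a$, then $x_i$ would hold."

The rule is told neither $G$ nor $r$.

### 3.3 Main Result

> **Theorem 3.6 (Existence).** Let $F(n,x)\in[K(n)]$ be total and computable. There is a named program with
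> $$m(n)=\log L+O(\log nK)$$
> such that $e_{n,s}(x)=F(n,x)$ for every live name $s$, and which has a computable supposition rule satisfying the substitution criterion.

The leading term cannot be improved.

> **Theorem 3.7 (Necessity of Names).** For every named program there is an extensional source with the following property. At each stage with $m(n)\le\log L$, every supposition rule, computable or not, errs in true arithmetic with probability at least $1/2$.

With two actions and $2^n$ hidden bits, for instance, the entire agent can have $n+O(\log n)$ bits, while a name of $n$ bits is too short. The case $m=0$ shows that an unnamed program fails already against one hidden bit.

## 4 Properties

Proofs for this section are in Section 6.

### 4.1 The Failure of Conditioning

The obvious way to suppose $\psi$ is to condition on it. Garrabrant et al. define $\mathbb P_k(\phi\mid\psi)$ as $\mathbb P_k(\phi\wedge\psi)/\mathbb P_k(\psi)$ when the numerator is smaller than the denominator, and as $1$ otherwise.

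**Proposition 4.1 (Conditioning Erases Induction).** Let $\phi_k,\psi_k$ be computable in time polynomial in $k$. Suppose that, for every $k$, the sentence $\phi_k\wedge\psi_k$ holds somewhere in $\mathcal{PC}(D_k)$, and $\psi_k$ holds nowhere in $\mathcal{PC}(D_{k+1})$. Then
$$\liminf_k\mathbb P_k(\phi_k\mid\psi_k)>0.$$

Let $\psi_k$ describe an action that the agent does not take on day $k$, as it learns the next day. Let $\phi_k$ deny an unrelated theorem whose proof is still far off. The inductor learns that $\mathbb P_k(\phi_k)\to0$. Under the supposition it never learns this. The failure occurs in every logical inductor.

### 4.2 Counterpossible Beliefs

Fix a named program and a computable rule satisfying the criterion. The *stage-$n$ table* lists the situations
$$G^j_n(e_{n,s},r),\qquad G^j_n(c_a,r),\qquad \sigma_n(s,G^j_n(e_{n,s},r),a)$$
for all $j\le n$, $s\in R_n$, $r$, and $a$. Fix a machine that writes these tables in order, and let $N(n)$ be the step at which it finishes the $n$th. We call $N$ the *calendar*. It measures the time needed to write the sentences, and their proofs may take arbitrarily longer.

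Define the counterpossible prices by
$$\mathbb P^s_n(x\,\|\,a)_i:=\mathbb P_{N(n)}\big(\sigma_n(s,x,a)_i\big).$$
For a single sentence we use $i=1$ and omit the index.

Draw $s_n\in R_n$ and $r_n\in\{0,1\}^{L(n)}$ uniformly and independently at every stage, and put $e_n=e_{n,s_n}$. "Almost surely" refers to these draws.

**Theorem 4.2 (Substitution for Prices).** For every extensional source, almost surely
$$\max_{a,i}\Big|\,\mathbb P^{s_n}_n\big(G_n(e_n,r_n)\,\|\,a\big)_i-\mathbb P_{N(n)}\big(G_n(c_a,r_n)_i\big)\Big|\longrightarrow0.$$

The right-hand price concerns an ordinary sentence about an ordinary program. Whatever the inductor has learned about that sentence, including statistical information, carries over to the supposition.

**Corollary 4.3 (Induction under a Supposition).** Let $G,H$ be extensional sources of single sentences, and let $(a_n)$ be an efficient sequence of actions. Write $\phi_n=G_n(e_n,r_n)$, $\psi_n=H_n(e_n,r_n)$, and $\mathbb Q_n(\cdot)=\mathbb P_n^{s_n}(\cdot\,\|\,a_n)$. Almost surely:

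1. *(Provability induction.)* If $\Gamma$ proves $G_n(c_{a_n},r)$ for all $n,r$, then $\mathbb Q_n(\phi_n)\to1$. If it refutes them all, then $\mathbb Q_n(\phi_n)\to0$.
2. *(Coherence.)* $\mathbb Q_n(\phi_n\vee\psi_n)+\mathbb Q_n(\phi_n\wedge\psi_n)-\mathbb Q_n(\phi_n)-\mathbb Q_n(\psi_n)\to0$.
3. *(Irrelevance.)* If $G$ ignores its program argument, then $\mathbb Q_n(\phi_n)-\mathbb P_{N(n)}(\phi_n)\to0$.
4. *(Invariance.)* If $\Gamma\vdash G_n(c_{a_n},r)\leftrightarrow H_n(c_{a_n},r)$ for all $n,r$, then $\mathbb Q_n(\phi_n)-\mathbb Q_n(\psi_n)\to0$.

By part 1, the sentence "$e_n$ outputs $a_n$ on the empty input" gets a price tending to $1$, even if it is refutable at every stage. The prices of its negation and of $\bot$ tend to $0$. Every theorem of the form "all programs have property $P$" is still believed of $e_n$. Part 4 applies whenever $H$ passes the program through a behavior-preserving obfuscator before giving it to $G$.

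### 4.3 Decisions without Exploration

A program facing the situation $x$ takes the action $e(x)$. Its payoff is the fraction of the sentences in $x$ that are true. By self-reference, those sentences can describe a world that runs $e$ on $x$.

**Definition 4.4 (Fair Problem).** A source $G$ is a *fair problem* if $\Gamma$ decides every $G_n(c_a,r)_i$ and, for every $n,r,i$ and every proper $e$,
$$\Gamma\vdash G_n(e,r)_i\leftrightarrow G_n(c_a,r)_i,\qquad\text{where }a=e(G_n(e,r)).$$

In a fair problem, programs that take the same action get the same payoff. Fair problems are extensional, and the definition makes no reference to our agent. Put
$$U_n(r,a)=\frac1n\sum_{i\le n}G_n(c_a,r)_i,$$
and let $u_n(r,a)$ be the true value of this combination. The agent is never shown the payoff table $u_n$. It can compute the *counterpossible values*
$$V_n(s,x,a)=\frac1n\sum_{i\le n}\mathbb P^s_n(x\,\|\,a)_i.$$

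A stage-indexed array is *generable* if it can be written in time polynomial in $N(n)$, with its numbers given by features of rank $N(n)$. A *rival* is a function $b_n(r)\in[K]$ computable in time polynomial in $N(n)$. A rival may depend on the source, and it sees the hidden bits. Its advantage at stage $n$, when the agent takes $\alpha_n$, is
$$\mathrm{Reg}_n=u_n(r_n,b_n(r_n))-u_n(r_n,\alpha_n).$$

**Theorem 4.5 (Optimality without Exploration).** For every logical inductor there is a named program with $m=\log L+O(\log nK)$, together with a computable rule satisfying the criterion and a calendar, such that the following holds. In every situation, each live program takes an action whose counterpossible value is within $1/n$ of the maximum. In every fair problem, its actions $\alpha_n=e_n(G_n(e_n,r_n))$ almost surely satisfy:

1. *(Subjective optimality.)*
$$\max_a\mathbb P_{N(n)}(U_n(r_n,a))-\mathbb P_{N(n)}(U_n(r_n,\alpha_n))\to0.$$
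2. *(Predictable payoffs.)* If a generable table $v_n(r,a)\in[0,1]$ has $\max_{r,a}|u_n(r,a)-v_n(r,a)|\to0$, then
$$\max_a u_n(r_n,a)-u_n(r_n,\alpha_n)\to0.$$
3. *(Finitely many mistakes.)* If a rival's action beats every other action by a fixed $\gamma>0$ for all $n,r$, then $\alpha_n=b_n(r_n)$ for all large $n$.
4. *(No regret.)* For every rival, $\liminf_n\frac1n\sum_{i\le n}\mathrm{Reg}_i\le0$. If the table $u_n$ is computable in time polynomial in $N(n+1)$, then the same holds with $\limsup$.

The agent receives no rewards and no record of earlier stages. By part 3, from some stage on it takes the ten dollars, takes one box against a perfect predictor, and cooperates with an obfuscated copy of itself.

Without the random name, no such theorem is possible.

**Proposition 4.6 (after Fallenstein).** For every computable sequence of proper programs, there is a fair problem in which they earn $0$ at every stage, while a rival that tosses a coin earns at least $1/2$ in expectation.

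One can aim the same attack at our agent. Take $K=2$, and pay each action the fraction of live names that choose the other one, rounded to a multiple of $1/n$. Lemma 5.3 below makes this payoff table generable up to $o(1)$, so part 2 applies. If a fraction $p_n$ of the live names choose the first action, then $\max(p_n,1-p_n)-2p_n(1-p_n)\to0$. Hence $p_n\to1/2$, and the agent's expected payoff tends to $1/2$, as does every rival's.

## 5 Construction

We use three subroutines. `Twins` reserves names, `Suppose` writes counterpossible sentences, and `Choose` acts on their prices. Each takes an arbitrary program text $E$ as a parameter. None of them runs $E$, which lets us close the construction with the recursion theorem.

Fix $E$ and $n$, and set
$$\Omega=[n]\times\{0,1\}^L,\qquad d=|\Omega|,\qquad \theta=\frac1{2n^4K},$$
$$h=8\theta^{-4}(L+n),\qquad m=\lceil\log(2Kh)\rceil.$$
Then $\ln(2d)<L+n$ and $m=\log L+O(\log nK)$.

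We call the elements of $\Omega$ *explanations* and give $\Omega$ the uniform distribution. For $\omega=(j,r)$ and $s\in\{0,1\}^m$, write
$$\omega(s)=G^j_n(E[n,s],r).$$
Two explanations lie in the same *$s$-cell* if they produce the same situation from $s$. For $Y\subseteq\Omega$, let $\mu_s(Y\mid\omega)$ be the fraction of the $s$-cell of $\omega$ that lies in $Y$. The cells are computable from $E$ and $n$.

### 5.1 Constructing `Twins`

We want any two sets of explanations that the twins keep apart to be kept nearly apart by a typical live name. The sets that matter will be defined by the truth of sentences, and those sentences may refer to our selection of twins. We must therefore handle every pair of sets at once.

**Lemma 5.1 (`Twins`).** From $E$ and $n$ one can compute a partition of $\{0,1\}^m$ into nonempty sets $T_1,\dots,T_K,R$, with $|R|\ge Kh$, that has the following property. Let $a\in[K]$ and $Y_0,Y_1\subseteq\Omega$. If no $t$-cell with $t\in T_a$ meets both $Y_0$ and $Y_1$, then
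$$\Pr_{s\in R,\ \omega\in\Omega}\big[\omega\in Y_0\text{ and }\mu_s(Y_1\mid\omega)>\theta\big]\le\theta.$$

*Proof.* Give $\mathbb R^\Omega$ the inner product $\langle f,g\rangle=\mathbf E_\omega f(\omega)g(\omega)$. Let $\Pi_s$ be the orthogonal projection that averages a function over each $s$-cell. Its matrix is symmetric, with nonnegative rational entries.

We choose $T_1,\dots,T_K$ in turn, each of size at most $h$. Let $S_a$ be the set of names not reserved before step $a$, and let $M_a$ be the average of $\Pi_s$ over $S_a$. For uniform $t\in S_a$, the matrix $X=\Pi_t-M_a$ has mean zero. It satisfies $X^2\preceq I$, because both terms lie between $0$ and $I$.

Since $2d\,e^{-h\theta^4/8}=2d\,e^{-(L+n)}<1$, Fact C gives names $t_1,\dots,t_h\in S_a$, possibly with repetitions, such that
$$\Big\|M_a-\frac1h\sum_{i\le h}\Pi_{t_i}\Big\|<\theta^2.\tag{1}$$
Condition (1) says that two rational matrices are positive definite, so it is decidable. Let $T_a$ be the set of entries of the first tuple that satisfies it.

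Let $R$ consist of the names left at the end. At most $Kh\le2^{m-1}$ names are reserved, so $|R|\ge2^{m-1}\ge Kh$.

Now take $a,Y_0,Y_1$ as in the statement, and put
$$f(s)=\langle\mathbf 1_{Y_0},\Pi_s\mathbf 1_{Y_1}\rangle=\mathbf E_\omega\big[\mathbf 1_{Y_0}(\omega)\,\mu_s(Y_1\mid\omega)\big]\ge0.$$
By hypothesis $f$ vanishes on $T_a$. The hypothesis also makes $Y_0$ and $Y_1$ disjoint, so $\|\mathbf 1_{Y_0}\|\,\|\mathbf 1_{Y_1}\|\le1/2$. By (1), the average of $f$ over $S_a$ is at most $\theta^2/2$. The set $R$ contains at least half of $S_a$ and is a subset of it, so the average of $f$ over $R$ is at most $\theta^2$. Markov's inequality finishes the proof. ∎

### 5.2 Constructing `Suppose`

Given $s\in R$ and a situation $x$, let $X=\{\omega:\omega(s)=x\}$. Define
$$\sigma_n(s,x,a)_i\;:=\bigvee_{\substack{J\subseteq X\\|J|>\theta|X|}}\ \bigwedge_{\omega\in J}\ \bigwedge_{t\in T_a}\omega(t)_i.\tag{2}$$
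The empty disjunction is $\bot$.

The sentence (2) says that more than a $\theta$ fraction of the explanations of $x$ present $x_i$ as an instance of a law that holds for every twin in $T_a$. Writing it requires no decision about which explanations are extensional.

**Lemma 5.2 (`Suppose`).** Fix $j\le n$ and $W\in\mathcal{PC}(\Gamma)$. Draw $s\in R$ and $r$ uniformly, and put $\omega=(j,r)$. With probability at least $1-n^{-2}$, the following holds for all $a$ and $i$. If the sentences $\omega(t)_i$ for $t\in T_a$ all have the same value in $W$, then $\sigma_n(s,\omega(s),a)_i$ has that value too.

*Proof.* Fix $a$ and $i$. For $v\in\{0,1\}$, let
$$Y_v=\{\omega:W(\omega(t)_i)=v\text{ for every }t\in T_a\}.$$
Members of one $t$-cell produce the same sentences from $t$. Hence no $t$-cell with $t\in T_a$ meets both sets.

By (2), the sentence $\sigma_n(s,\omega(s),a)_i$ is true in $W$ exactly when $\mu_s(Y_1\mid\omega)>\theta$. First let $\omega$ be uniform on all of $\Omega$. There are two ways to fail.

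- We may have $\omega\in Y_0$ and $\mu_s(Y_1\mid\omega)>\theta$. This has probability at most $\theta$ by Lemma 5.1.
- We may have $\omega\in Y_1$ and $\mu_s(Y_1\mid\omega)\le\theta$. Such explanations make up at most a $\theta$ fraction of each $s$-cell, so this also has probability at most $\theta$.

Summing over $a$ and $i$ bounds the failure probability by $2\theta nK$. Conditioning on the first coordinate of $\omega$ being $j$ multiplies it by at most $n$, giving $2\theta n^2K=n^{-2}$. ∎

### 5.3 Constructing the Template

*Proof of Theorem 3.6.* For later use we allow any total computable $F(E,n,s,x)\in[K]$. By Kleene's recursion theorem there is a program $E$ that does the following on input $(n,s,x)$.

1. Compute $T_1,\dots,T_K,R$ from its own text and $n$.
2. If $s\in T_a$, output $a$.
3. Otherwise output $F(E,n,s,x)$.

Step 1 halts for every text, so each $e_{n,s}$ is proper. Take $R_n=R$. The live programs compute $F$, and $e_{n,t}$ is an $a$-program whenever $t\in T_a$.

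Let $G=G^j$ be extensional, and let $n\ge j$ and $W\in\mathcal{PC}(\Gamma)$. For every $t\in T_a$, the sentence $G_n(e_{n,t},r)_i$ has the value $W(G_n(c_a,r)_i)$ in $W$. Lemma 5.2 now gives the substitution criterion. ∎

### 5.4 Constructing `Choose`

Use one machine, with $E$ as a parameter, to write the stage tables for the rule (2). Then $N(n)$ and $V_n(s,x,a)$ are computable uniformly in $E$. Define
$$g_a(s,x)=\max\Big(0,\ 1-n\big(\max_bV_n(s,x,b)-V_n(s,x,a)\big)\Big),\qquad q_a=\frac{g_a}{\sum_b g_b}.$$
The denominator is at least $1$, so $q_a(s,x)$ is given by a feature of rank $N(n)$. The distribution $q(s,x)$ is supported on actions whose values are within $1/n$ of the maximum.

The agent has no private coins with which to sample from $q$. We distribute the actions among its names instead.

**Lemma 5.3 (`Choose`).** Let $I=\{(s,\omega(s)):s\in R,\ \omega\in\Omega\}$. From $E$ and $n$ one can compute a map $\alpha:I\to[K]$ such that $\alpha(s,x)$ is always in the support of $q(s,x)$ and, for all $\omega$ and $a$,
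$$\Big|\Pr_{s\in R}[\alpha(s,\omega(s))=a]-\mathbf E_{s\in R}\,q_a(s,\omega(s))\Big|\le\theta.$$

*Proof.* Draw each $\alpha(s,x)$ independently from $q(s,x)$. For fixed $\omega$, the pairs $(s,\omega(s))$ are distinct. By Hoeffding's inequality, each required bound fails with probability at most $2e^{-2\theta^2|R|}\le2e^{-16K(L+n)}$. There are $dK$ bounds, and $2dK\,e^{-16K(L+n)}<1$. So a suitable map exists. All the quantities are rational, and finite search finds the first one. ∎

The agent of Theorem 4.5 is the template of Section 5.3 with $F(E,n,s,x)=\alpha(s,x)$ on $I$ and $F=1$ elsewhere. If $s$ is live and $(s,x)\notin I$, then (2) is $\bot$ for every action, so all actions tie. Thus a live program always acts within $1/n$ of the maximum value.

## 6 Proofs

### 6.1 Necessity of Names

*Proof of Theorem 3.7.* At stages with $2^m>L$, let the source output $\top$. At the other stages, assign a distinct hidden bit $r_t$ to each name $t$. Write $e()$ for the output of $e$ on the empty input.

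Given $e$ and $r$, the source forms a string $r'$. If $e=e_{n,s}$ for some name $s$, then $r'$ is $r$ with the bit $r_s$ set to $0$. Otherwise $r'=r$. It outputs the sentence

> "The number of names $t$ with $r'_t=1$ and $e_{n,t}()\ne e()$ is odd."

This takes polynomial time. For proper $e$, the sentence reports the result of a halting computation, so $\Gamma$ decides it. Erasing the bit does not affect its truth, because $e$ never disagrees with itself. For an $a$-program, the truth value is therefore the parity of
$$|\{t:r_t=1,\ e_{n,t}()\neq a\}|.$$
So the source is extensional.

Fix a live name $s$ and an action $a\ne e_{n,s}()$. Flipping $r_s$ reverses the truth value of $G_n(c_a,r)$ and leaves the input to the supposition rule unchanged. The rule is thus wrong about $a$ for half of all $r$. ∎

*Proof of Proposition 4.6.* Call the programs $p_n$. By the recursion theorem there is a source, ignoring $r$, such that $G_n(e)$ is the sentence "$e(G_n(e))\ne p_n(G_n(p_n))$". The sentence refers to $p_n$ through the algorithm that computes it, so the source only has to insert numerals into a fixed formula.

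For proper $e$ the sentence is decidable, and its value depends only on the action of $e$. So the problem is fair. The program $p_n$ earns $0$, and at least one of the actions $1,2$ earns $1$. Let the rival choose between these two by the first hidden bit. ∎

### 6.2 The Failure of Conditioning

*Proof of Proposition 4.1.* A trader that sells one share of $\psi_k$ on each day $k$ is worth at least $\sum_{i\le k}\mathbb P_i(\psi_i)-1$ throughout $\mathcal{PC}(D_k)$. It does not exploit the market, so $\sum_k\mathbb P_k(\psi_k)<\infty$.

Put $y_k=\mathbb P_k(\phi_k\wedge\psi_k)$. A second trader buys
$$z_k=\frac{\mathbb P_k(\psi_k)+2^{-k}}{\max(4^{-k},y_k)}$$
shares of $\phi_k\wedge\psi_k$ on day $k$. This quantity is given by a feature. The trader's total spending is bounded by some $c$, so its worth is always at least $-c$. Somewhere in $\mathcal{PC}(D_k)$ its worth is at least $z_k-c$. Hence $z_k\le C$ for some constant $C\ge1$.

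For large $k$ we have $2^{-k}/C>4^{-k}$, so the maximum in the denominator equals $y_k$. Therefore $y_k\ge\mathbb P_k(\psi_k)/C$, and the conditional probability is at least $1/C$. ∎

### 6.3 Counterpossible Beliefs

Given $k$, we can find out in polynomial time whether $k=N(n)$ for some $n$, by running the calendar machine for $k$ steps. So a generable sequence of combinations $B_n$ becomes $\mathbb P$-generable if we place $B_n$ on day $N(n)$ and put $0$ on the other days. We apply Facts A and B in this way, replacing finitely many initial terms by $0$ when needed.

The next lemma transfers a bound on errors in each completion to the prices. The normalization in its proof preserves the size of the exceptional set, which is what yields almost sure convergence.

**Lemma 6.1 (Simultaneous Provability Induction).** Let $A_{n,z,p}$ be a generable array of combinations with norms at most an integer $C\ge1$. At each stage, $z$ and $p$ range over nonempty finite sets. Suppose that for all large $n$, every $W\in\mathcal{PC}(\Gamma)$ satisfies
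$$\Pr_z[\,W(A_{n,z,p})>0\text{ for some }p\,]\le n^{-2},$$
with $z$ uniform. If each $z_n$ is uniform, then almost surely
$$\limsup_n\max_p\mathbb P_{N(n)}(A_{n,z_n,p})\le0.$$

*Proof.* Fix a rational $\eta>0$. Write $y_{z,p}=\mathbb P_{N(n)}(A_{n,z,p})$, and define
$$\kappa_{z,p}=\min\big(1,\max(0,y_{z,p}/\eta-1)\big),\qquad\lambda_{z,p}=\frac{\kappa_{z,p}}{\max(1,\sum_{p'}\kappa_{z,p'})}.$$
The weight $\lambda_{z,p}$ is positive only if $y_{z,p}>\eta$. Also $\sum_p\lambda_{z,p}\le1$, with equality if some $y_{z,p}\ge2\eta$. Put
$$\Lambda_n=\mathbf E_z\sum_p\lambda_{z,p},\qquad\tau_n=\frac{2C}{\eta n^2},\qquad B_n=\frac{\mathbf E_z\sum_p\lambda_{z,p}A_{n,z,p}}{\max(\tau_n,\Lambda_n)}.$$

The sequence $B_n$ is generable and has norms at most $C$. For large $n$, every $W\in\mathcal{PC}(\Gamma)$ has $W(B_n)\le Cn^{-2}/\tau_n=\eta/2$. Fact A gives $\limsup_n\mathbb P_{N(n)}(B_n)\le\eta/2$.

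If $\Lambda_n\ge\tau_n$, however, then $\mathbb P_{N(n)}(B_n)\ge\eta$. So for all large $n$,
$$\Pr_z\big[\max_py_{z,p}\ge2\eta\big]\le\Lambda_n<\tau_n.$$
These bounds are summable. Apply the Borel–Cantelli lemma for each rational $\eta>0$. ∎

*Proof of Theorem 4.2.* Apply Lemma 6.1 with $z=(s,r)$ to the combinations
$$\pm\big(\sigma_n(s,G_n(e_{n,s},r),a)_i-G_n(c_a,r)_i\big),$$
indexed by $a$, $i$, and the sign. Once $n$ is at least the index of $G$, they can be read from the stage table. The substitution criterion is exactly the hypothesis of the lemma. ∎

*Proof of Corollary 4.3.* Conjunctions and disjunctions of extensional sources are extensional. By Theorem 4.2, we may replace each counterpossible price by the ordinary price of the corresponding sentence about $c_{a_n}$. This proves part 3.

For the other parts, write $\phi=G_n(c_{a_n},r)$ and $\psi=H_n(c_{a_n},r)$. Apply Lemma 6.1, with $z=r$, to $1-\phi$ or $\phi$ for part 1, to $\pm((\phi\vee\psi)+(\phi\wedge\psi)-\phi-\psi)$ for part 2, and to $\pm(\phi-\psi)$ for part 4. In each case the combinations vanish in every completion. ∎

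### 6.4 Decisions without Exploration

*Proof of Theorem 4.5.* Use the agent of Section 5.4. Fix a fair problem $G=G^j$ and consider stages $n\ge j$. Write $x=G_n(e_{n,s},r)$ and
$$\Delta_n(s,r)=\max_a\big|V_n(s,x,a)-\mathbb P_{N(n)}(U_n(r,a))\big|.$$
By Theorem 4.2, $\Delta_n(s_n,r_n)\to0$ almost surely. By bounded convergence, $\mathbf E\Delta_n\to0$. Every action $a$ in the support of $q(s,x)$ satisfies
$$\max_b\mathbb P_{N(n)}(U_n(r,b))-\mathbb P_{N(n)}(U_n(r,a))\le\frac1n+2\Delta_n(s,r).\tag{3}$$

**Part 1.** The action $\alpha_n$ lies in that support, so this follows from (3).

**Part 2.** The combination $U_n(r,a)$ has the value $u_n(r,a)$ in every completion. For each rational $\varepsilon\in(0,1)$, apply Lemma 6.1 with $z=r$ to $\pm(U_n(r,a)-v_n(r,a))-\varepsilon$. It follows that almost surely
$$\max_a\big|\mathbb P_{N(n)}(U_n(r_n,a))-u_n(r_n,a)\big|\to0.$$
Now use part 1.

**Part 3.** We may take $\gamma$ rational. Apply Lemma 6.1 to $U_n(r,a)+\gamma-U_n(r,b_n(r))$ for $a\ne b_n(r)$, using the zero combination for $a=b_n(r)$. Almost surely, for large $n$, the price of $U_n(r_n,b_n(r_n))$ exceeds that of every other action by at least $\gamma/2$. Part 1 then forces $\alpha_n=b_n(r_n)$ for large $n$.

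**Part 4.** Put $B_n=0$ for $n<j$, and otherwise
$$B_n=\mathbf E_{s,r}\Big[U_n(r,b_n(r))-\sum_aq_a(s,x)\,U_n(r,a)\Big].$$
This sequence is generable. Each term is a difference of two convex combinations of sentences, so its prices and values lie in $[-1,1]$. It has the same value $\beta_n$ in every completion.

By Lemma 5.3, $|\beta_n-\mathbf E\,\mathrm{Reg}_n|\le K\theta\to0$. The variables $\mathrm{Reg}_n$ are bounded and independent. By the strong law of large numbers, it therefore suffices to prove both claims for the averages of $\beta_n$.

Averaging (3) gives
$$\limsup_n\mathbb P_{N(n)}(B_n)\le0.\tag{4}$$
Apply Fact B with weight $1$ on the days $N(n)$ and weight $0$ elsewhere. The averages of $\mathbb P_{N(n)}(B_n)-\beta_n$ have $0$ as a limit point. Together with (4), this proves the first claim.

Now suppose that $u_n$ is computable in time polynomial in $N(n+1)$. Then a feature giving $\beta_n$ can be written in that time. Applying Fact A to $\pm(B_n-\beta_n)$, placed on day $N(n+1)$, gives
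$$\mathbb P_{N(n+1)}(B_n)-\beta_n\to0.\tag{5}$$

We finish with the proportional betting argument that Garrabrant et al. use for unbiasedness from feedback. Fix a rational $\lambda\in(0,1/4]$, and set
$$y_n=\mathbb P_{N(n+1)}(B_n)-\mathbb P_{N(n)}(B_n)\in[-2,2],\qquad w_n=\prod_{i<n}(1+\lambda y_i)>0.$$
A polynomial-time trader can buy $\lambda w_n$ copies of $B_n$ on day $N(n)$ and sell them on day $N(n+1)$. From day $N(n)$ until just before day $N(n+1)$, its worth in any $W$ is
$$w_n-1+\lambda w_n\big(W(B_n)-\mathbb P_{N(n)}(B_n)\big)\ge w_n/2-1.$$
The trader does not exploit the market, so $w_n$ is bounded.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have
$$\ln w_{n+1}\ge\lambda\sum_{i\le n}y_i-4\lambda^2n.$$
Hence $\limsup_n\frac1n\sum_{i\le n}y_i\le4\lambda$. Letting $\lambda\to0$ and using (4) and (5) gives $\limsup_n\frac1n\sum_{i\le n}\beta_i\le0$. ∎

## 7 Discussion

### 7.1 Analysis

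A reasoner who supposes a refutable sentence must give up some truth. Ours gives up the fact that its name is live. It keeps the efficiently instantiated laws that hold of all programs, and it keeps the mathematics that was formulated without using its code. The selection of twins ensures that, for almost all live names, these do not add up to a refutation of the supposition.

The construction also divides the problem in two. The rule (2) determines what a counterpossible claim means, without consulting any market. Logical induction then estimates whether the claim is true. This is why Theorem 4.2 holds for every logical inductor.

### 7.2 Variations

**Other sources.** The proof of Theorem 3.6 uses only that the sources form a computable list of total functions. Exponential-time or primitive recursive sources would serve equally well.

One cannot allow all computable sources. Take $K=L=2$. A source could run $e_{n,s}$, obtain its action $b$, and output $\top$ or $\bot$ according to the hidden bit $r_b$. On other programs it would write a sentence describing the same procedure. This source is extensional and tells the agent nothing about the other bit.

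**Exact answers.** With very long names, Theorem 3.6 needs neither randomness nor error. There are at most $d^d$ partitions of $\Omega$. If $2^m>Kd^d$, then some $K+1$ distinct names $s,t_1,\dots,t_K$ have the same cells. Take the first such tuple, and put $R=\{s\}$ and $T_a=\{t_a\}$. The rule
$$\sigma_n(s,\omega(s),a):=\omega(t_a)$$
is then well defined. For each of the first $n$ sources and every $r$, it reproduces symbol for symbol what that source would have written about the twin.

### 7.3 Open Questions

**Other suppositions.** A supposition about a program's output has true instances nearby, and we are free to manufacture them. Can anything play the role of twins for a false conjecture in number theory?

**Unfair problems.** A predictor with a time limit, or an opponent that searches for proofs, may treat programs with the same behavior differently. Theorem 4.5 says nothing about such worlds. Nor does it make two agents with independently drawn names treat each other as copies. How far beyond extensional sources can the criterion be extended?

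**Efficiency.** `Suppose` examines every value of the hidden bits. Which natural classes of sources admit a polynomial-time supposition rule?
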